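# Exact Robustness Criteria and Mismatch Loss for Average-Cost Control with Observed Stationary Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider average-cost control on compact spaces when the system is driven by an observed, exogenous, stationary noise whose law is modeled incorrectly. The noise need not be independent or Markov.

First, the optimal costs under a sequence of models converge to the true optimal cost, for every system that forgets its initial state under the true law, if and only if the models converge weakly and their one-step prediction errors converge. For a finite noise alphabet, the second condition is convergence of entropy rates.

Second, we consider all systems with unit gain from noise to accumulated cost, with no ergodicity requirement. The convergence above implies robustness uniformly over this class exactly when the true law satisfies a causal version of the very weak Bernoulli condition, which we call causal mixing.

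Third, we compute the price of an incorrect model. Let the model $Q$ be causally mixing, and let the true law $P$ be causally mixing or the alphabet be finite. Among horizon-dependent designs that are asymptotically optimal for $Q$ uniformly over the class, the least worst-case long-run regret per stage under $P$ is the sum of the two stationary causal transport distances between $P$ and $Q$. One design, built from $Q$ alone, attains this value for all such $P$.

Finally, an empirical Markov model fitted to one ergodic sample path gives uniformly consistent values and policies if the noise is causally mixing. For finite alphabets this condition is also necessary.

## 1. Introduction

### 1.1. Preliminaries

Kara, Raginsky and Yüksel [10] asked when the optimal average cost, and the performance of a policy designed for a model, are insensitive to small modeling errors. They gave sufficient conditions for Markov models. We give necessary and sufficient conditions, and determine the loss, when the uncertain object is the law of an observed stationary noise.

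Let $(\mathbb W,d)$ be a compact metric space with $d\le1$. Let $\mathcal S$ be the set of stationary laws of a $\mathbb W$-valued sequence $W=(W_t)_{t\in\mathbb Z}$. A *system* $\Sigma$ consists of compact metric spaces $\mathbb X,\mathbb U$, an initial state $x_0$, a continuous cost $c$, and a kernel $\mathcal T(\cdot|x,u,w)$ that is weakly continuous in $(x,u,w)$. The noise is not affected by the control, and
$$X_{t+1}\sim\mathcal T(\cdot|X_t,U_t,W_{t+1}).$$
A policy chooses $U_t=\gamma_t(X_{[0,t]},W_{[1,t]},\xi)$ for $t\ge0$, where $\xi$ is an independent random seed. For $P\in\mathcal S$ put
$$J_N(\Sigma,P,\gamma)=\frac1N E\sum_{t=1}^Nc(X_t,U_t),\qquad J_\infty=\limsup_{N\to\infty}J_N .$$
The infima over policies are denoted by $J_N^*(\Sigma,P)$ and $J_\infty^*(\Sigma,P)$.

Statements that are uniform in $\Sigma$ need a normalization. A system has *unit gain*, written $\Sigma\in\mathcal G$, if $X_{t+1}=F(X_t,U_t,W_{t+1})$ with $F$ continuous, and any two trajectories from $x_0$ with the same actions satisfy
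$$\Big|\sum_{t=1}^N\big(c(x_t,u_t)-c(x_t',u_t)\big)\Big|\le\sum_{t=1}^Nd(w_t,w_t')\quad\text{for all }N. \tag{1.1}$$
This holds, for example, if $F$ is an $\alpha$-contraction in $x$ and 1-Lipschitz in $w$, and $c$ is $(1-\alpha)$-Lipschitz in $x$. In general, (1.1) bounds neither the dimension of the system nor the effect of its actions, which may be irreversible.

A *design* $\Gamma$ assigns a policy $\Gamma(\Sigma,N)$ to every $\Sigma\in\mathcal G$ and every horizon $N$. Its *loss* under $P$ is
$$L(\Gamma,P)=\limsup_{N\to\infty}\ \sup_{\Sigma\in\mathcal G}\big[J_N(\Sigma,P,\Gamma(\Sigma,N))-J_N^*(\Sigma,P)\big].$$

We address two problems.

**Problem P1: Continuity.** For which sequences $P_n$ does $J_\infty^*(\Sigma,P_n)\to J_\infty^*(\Sigma,P)$? When is the convergence uniform in $\Sigma$?

**Problem P2: Mismatch.** If a design has zero loss under a model $Q$, how small can its loss be under the true law $P$? When can both losses be made small as $Q$ approaches $P$?

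### 1.2. Literature Review and Contributions

Hernández-Lerma [9] treated kernels that converge uniformly in total variation. In [10] this was relaxed to continuous weak or setwise convergence, under ergodicity conditions on the true and the approximating models. Wasserstein upper bounds on the loss, under minorization or Lipschitz conditions, are given in [20], and partially observed versions in [6]. Finite-memory approximation under dependent noise is studied in [13]. The relation between such stability results and distributionally robust optimization is examined in [5].

The authors of [10] observe that their convergence notion is related to the topologies of Aldous and Hellwig. On a fixed finite horizon, these coincide with the topologies of causal transport [11], nested distance [18] and optimal stopping; see [1, 17]. Those results do not control the error per stage as the horizon grows.

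Without a causality constraint, error per stage is the subject of Ornstein's $\bar d$ theory. Weak convergence together with convergence of entropy forces $\bar d$ convergence exactly at very weak Bernoulli processes [15, 19], and these processes can be estimated from one path [16]. The same distance bounds the mismatch of source codes [8]. A controller cannot use a $\bar d$ coupling, because such a coupling looks ahead. Sections 5 and 6 follow the pattern of that theory with causal couplings.

**Contributions.** In the compact, observed-noise setting above, we prove the following.

1. Weak convergence together with convergence of one number is necessary and sufficient for continuity over all systems that forget their initial state under the true law (Theorem 3.2). The approximating laws need only be stationary.
2. Over unit-gain systems that forget, the largest increase of the optimal cost equals a causal transport distance $\vec d$ (Theorem 4.1).
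3. Under this convergence, robustness is uniform over $\mathcal G$ exactly at causally mixing laws (Theorem 5.2). This class contains every finite-valued $\beta$-mixing law, but not every uniformly ergodic Markov law.
4. Our main result, Theorem 5.4, answers P2. If $Q$ is causally mixing, and $P$ is causally mixing or $\mathbb W$ is finite, then
$$\min\{L(\Gamma,P):L(\Gamma,Q)=0\}=\vec d(P,Q)+\vec d(Q,P).$$
The minimizing design does not depend on $P$. A coupling bound alone cannot give this, since implementing a coupling requires knowledge of both laws.
5. These results apply to a Markov model estimated from one ergodic path (Theorem 6.1).

## 2. Convergence Criteria for Noise Laws and Some Examples

### 2.1. Convergence in information

Write $H_t=(W_s)_{s\le t}$ for the history, $H=H_0$, and $\mathbb H$ for the compact space of histories. The history $a$ followed by the symbol $w$ is written $aw$.

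For $0\le t\le\infty$, let $\pi_P^t(a)$ be a Borel version of the conditional law of $W_1$ given the last $t$ symbols of $H=a$. Iterating $\pi_P^t,\pi_P^{t+1},\dots$ gives the conditional law $P_a^t$ of $(W_1,W_2,\dots)$. We omit the superscript $t=\infty$.

A function on $\mathbb H$ is *local* if it is continuous and depends on finitely many symbols. For each $r\in\mathbb N$ fix a finite local partition of unity $\{\chi_i\}$, with the diameters of the supports tending to zero as $r\to\infty$. For Borel $f$ with values in a compact convex subset of a Banach space, put
$$A_r^Pf=\sum_i\chi_i\,\frac{E_P[\chi_if]}{E_P[\chi_i]},$$
using the coefficient $E_Pf$ when a denominator vanishes. This function is local and takes values in the same set. Moreover $A_r^Pf\to f$ in $L^1(P)$, since $A_r^P$ is an $L^1$ contraction and the convergence holds for continuous $f$.

Fix a dense sequence $(\varphi_i)$ in $C(\mathbb W,[0,1])$ and set $\langle\mu,\nu\rangle=\sum_i2^{-i}\mu(\varphi_i)\nu(\varphi_i)$. The associated norm metrizes weak convergence on $\mathcal P(\mathbb W)$. The *prediction error* of $P$ is
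$$e(P)=E_P\|\delta_{W_1}-\pi_P(H)\|^2 .$$
Every Borel $g:\mathbb H\to\mathcal P(\mathbb W)$ satisfies
$$E_P\|\delta_{W_1}-g(H)\|^2=e(P)+E_P\|\pi_P-g\|^2. \tag{2.1}$$
Taking the infimum over local $g$ shows that $e$ is concave and weakly upper semicontinuous.

**Definition 2.1.** $P_n\to P$ *in information* if $P_n\to P$ weakly and $e(P_n)\to e(P)$.

Given weak convergence, it is enough to check $\liminf e(P_n)\ge e(P)$. For finite $\mathbb W$, let $h(P)$ denote the entropy rate. The entropy part of the next lemma is a familiar step in Ornstein's theory.

**Lemma 2.2.** *Let $P_n\to P$ weakly. Then $P_n\to P$ in information if and only if, for each $\epsilon>0$, some local $g$ satisfies*
$$E_P\|\pi_P-g\|<\epsilon,\qquad \limsup_nE_{P_n}\|\pi_{P_n}-g\|<\epsilon. \tag{2.2}$$
*For finite $\mathbb W$, this is also equivalent to $h(P_n)\to h(P)$.*

*Proof.* If $e(P_n)\to e(P)$, then (2.1) with $g=A_r^P\pi_P$ gives (2.2). Conversely, (2.2) implies that $(H,\pi_{P_n}(H))$ converges in law to $(H,\pi_P(H))$, because $(H,g(H))$ converges in law. Both $e$ and $h$ are expectations of continuous functions of $\pi(H)$, so both converge.

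For finite $\mathbb W$ and strictly positive local $g$,
$$E_R[-\log g(H)(W_1)]=h(R)+E_R\,\mathrm{KL}(\pi_R\|g).$$
For $R=P$, the last term is made small by mixing $A_r^P\pi_P$ with a small multiple of the uniform law and taking $r$ large. This shows that $h$ is upper semicontinuous. If $h(P_n)\to h(P)$, the last term is also small for $R=P_n$ with $n$ large, and Pinsker's inequality gives (2.2). ∎

To pass from one step to several we use nested laws [18]; compare [17]. Let $\mathbb K_0$ be a point. Let $\mathbb K_{j+1}=\mathcal P(\mathbb W\times\mathbb K_j)$, with the Kantorovich metric $\rho_{j+1}$ for the cost $d+\rho_j$. Define $\Phi^{P,t}_{j+1}(a)\in\mathbb K_{j+1}$ as the law of $(w,\Phi_j^{P,t+1}(aw))$ when $w\sim\pi_P^t(a)$.

**Lemma 2.3.** *Let $P_n\to P$ in information and $t_n\to\infty$, with $t_n=\infty$ allowed. For each $j$, the $P_n$-law of $(H,\Phi_j^{P_n,t_n}(H))$ converges to the $P$-law of $(H,\Phi_j^P(H))$.*

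*Proof.* By the conditional Jensen inequality, (2.2) also holds for $\pi_{P_n}^{t_n}$. Hence $(H,\pi_{P_n}^{t_n}(H))$ converges in law to $(H,\pi_P(H))$.

We use induction on $j$, for all sequences $t_n$ at once. Choose a local $g:\mathbb H\to\mathbb K_j$ with $E_P\rho_j(\Phi_j^P,g)<\epsilon$. Let $\Psi(a,\mu)$ be the law of $(w,g(aw))$ when $w\sim\mu$. The map $\Psi$ is continuous. If $t$ exceeds the window of $g$, stationarity gives
$$E_R\,\rho_{j+1}\big(\Phi_{j+1}^{R,t}(H),\Psi(H,\pi_R^t(H))\big)\le E_R\,\rho_j(\Phi_j^{R,t+1},g).$$
The right side is less than $\epsilon$ for $(R,t)=(P,\infty)$. By induction, the same holds for $(P_n,t_n)$ with $n$ large. Since $(H,\Psi(H,\pi^{t_n}_{P_n}(H)))$ converges in law and $\epsilon$ is arbitrary, the claim follows. ∎

### 2.2. Causal couplings and causal mixing

A coupling of sequences $W$ and $V$ is *causal* if, for all $t$, $V_{\le t}$ is conditionally independent of $W$ given $W_{\le t}$. Thus $V$ can be generated online from $W$ and an independent seed. Equivalently,
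$$E\big[g(V_{\le t})\big(f(W)-E[f(W)|W_{\le t}]\big)\big]=0 \tag{2.3}$$
for all $t$ and all continuous $f,g$.

When the law of $W$ is fixed, these conditions are linear. They are also weakly closed, because the conditional expectation can be approximated in $L^1$ by continuous functions. The following minima are therefore attained:
$$D_m(\mu,\nu)=\min E\sum_{t=1}^md(W_t,V_t),\qquad \vec d(P,Q)=\min E\,d(W_0,V_0).$$
The first is over causal couplings of the first $m$ coordinates of $W\sim\mu$ and $V\sim\nu$. The second is over stationary causal couplings of $W\sim P$ and $V\sim Q$. Put
$$\Lambda(P,Q)=\vec d(P,Q)+\vec d(Q,P).$$

The conditional expectations in (2.3) can be chosen jointly Borel in the law of $W$. The feasible couplings thus form a Borel set with nonempty compact sections over $(\mu,\nu)$. A continuous function has a Borel minimizer over such sections [3]. Hence $D_m$ is Borel, and optimal couplings can be selected measurably.

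Composing couplings shows that $D_m$ satisfies the triangle inequality. Choosing a coupling at random shows that it is convex in its second argument. Finally, for any coupling $\alpha$ of $\pi_P^t(a)$ and $\pi_Q^s(b)$, using $\alpha$ for the first step gives
$$D_m(P_a^t,Q_b^s)\le\int\big[d(w,v)+D_{m-1}(P_{aw}^{t+1},Q_{bv}^{s+1})\big]\,\alpha(dw,dv). \tag{2.4}$$

**Definition 2.4.** Let
$$\kappa_m^t(P,Q)=\frac1m\iint D_m(P_a^t,Q_b)\,P(da)\,Q(db),\qquad \kappa_m=\kappa_m^\infty .$$
The law $P$ is *causally mixing* if $\inf_m\kappa_m(P,P)=0$.

In words, the future that follows one typical history can be converted online into the future that follows another, with small average distortion.

**Lemma 2.5.** *If $P_n\to P$ and $Q_n\to Q$ in information, and $t_n\to\infty$, then $\kappa_m^{t_n}(P_n,Q_n)\to\kappa_m(P,Q)$ for every $m$.*

*Proof.* Induction in (2.4), with $\alpha$ the projection of an optimal coupling of the nested laws, gives
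$$D_m(P_a^t,Q_b^s)\le\rho_m\big(\Phi_m^{P,t}(a),\Phi_m^{Q,s}(b)\big).$$
By Lemma 2.3, we can couple $a_n\sim P_n$ with $a\sim P$ so that $E\rho_m(\Phi_m^{P_n,t_n}(a_n),\Phi_m^P(a))\to0$. Do the same, independently, for $Q_n$ and $Q$. Now apply the triangle inequality in both directions. ∎

### 2.3. Examples

**Example 1 (kernel perturbations).** Let $\mathcal T_n$ and $\mathcal T$ be weakly continuous kernels on compact spaces, with $\mathcal T_n(\cdot|x_n,u_n)\to\mathcal T(\cdot|x,u)$ weakly whenever $(x_n,u_n)\to(x,u)$, as in [10]. Take $\mathbb W=\{0,1,\frac12,\dots\}$, and let $w=1/n$ select $\mathcal T_n$ and $w=0$ select $\mathcal T$. The constant sequences $1/n$ have zero prediction error, so their laws converge in information to the law of the constant sequence $0$. ◇

**Example 2 (memory).** Weakly convergent i.i.d. laws converge in information. With memory, weak convergence is not enough. A randomly shifted periodic de Bruijn sequence of order $n$ has the same $n$-dimensional marginals as fair coin tossing. Yet the optimal long-run error in guessing its next bit is $0$, not $\frac12$. ◇

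**Proposition 2.6.** *A law $P\in\mathcal S$ is causally mixing in each of the following cases.*

*(a) $W_t=\psi(\zeta_t,\zeta_{t-1},\dots)$ with $\zeta$ i.i.d., and the law of $W_1$ given $\zeta_{\le0}$ is $\pi_P(H)$.*

*(b) $\mathbb W$ is finite and $P$ is $\beta$-mixing, that is, $E\sup_{A\in\sigma(W_s:s>k)}|P_H(A)-P(A)|\to0$ as $k\to\infty$.*

The proof is in Appendix A. Case (a) includes i.i.d. noise and Markov chains generated by i.i.d. uniform contractions. Case (b) includes all functions of irreducible aperiodic finite Markov chains, with no assumption of filter stability. Appendix B gives a uniformly ergodic Markov chain that is not causally mixing.

## 3. Continuity and Robustness for a Fixed System

Fix $\Sigma$. Define continuous maps $\mathsf G_j:\mathbb K_j\to C(\mathbb X\times\mathbb U)$ by $\mathsf G_0=0$ and
$$\mathsf G_j(k)(x,u)=c(x,u)+\iint\min_{u'}\mathsf G_{j-1}(k')(y,u')\,\mathcal T(dy|x,u,w)\,k(dw,dk').$$
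Put $G_j^P=\mathsf G_j\circ\Phi_j^P$ and $v_j^P(x,a)=\min_uG_j^P(a)(x,u)$. These are the usual $j$-stage dynamic programming functions when the history $a$ is known. Set
$$\overline J_K(P)=\frac1KE_P\max_xv_K^P(x,H),\qquad \underline J_K(P)=\frac1KE_P\min_xv_K^P(x,H).$$

We say that $\Sigma$ *forgets its initial state under $P$* if $\overline J_K(P)-\underline J_K(P)\to0$. In Example 1, it suffices that the average cost optimality equation of the true kernel have a bounded solution.

A system has *finite memory* if, for some $k$, its state is determined by the last $k$ actions and noise values. Finite-memory systems, and systems that contract uniformly in $x$, forget under every law. To see this, apply the same actions from two initial states.

Given local functions $\tilde G_1,\dots,\tilde G_K:\mathbb H\to C(\mathbb X\times\mathbb U)$, their *greedy policy* chooses a Borel minimizer of $\tilde G_{K-i}(H_t)(X_t,\cdot)$ at times $t\equiv i\pmod K$, $0\le i<K$. It acts arbitrarily until enough symbols have been observed.

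**Lemma 3.1.** *For every system, every $R\in\mathcal S$ and every $K$,*
$$\underline J_K(R)\le\liminf_NJ_N^*(\Sigma,R)\le\limsup_NJ_N^*(\Sigma,R)\le J_\infty^*(\Sigma,R)\le\overline J_K(R).$$
*The lower bound also holds for policies that observe all of $H_t$. A greedy policy $\gamma$ satisfies*
$$J_\infty(\Sigma,R,\gamma)\le\overline J_K(R)+\frac2K\sum_{j=1}^KE_R\|G_j^R-\tilde G_j\|_\infty. \tag{3.1}$$

*Proof.* Under any policy, the recursion telescopes to
$$E\sum_{t=s}^{s+K-1}c(X_t,U_t)=E\,v_K^R(X_s,H_s)+\sum_{t=s}^{s+K-1}E\big[G^R_{K+s-t}(H_t)(X_t,U_t)-v^R_{K+s-t}(X_t,H_t)\big].$$
Each bracket is nonnegative, which gives the lower bound. For a greedy policy and large $s\equiv0\pmod K$, the bracket with index $j$ is at most $2\|G_j^R(H_t)-\tilde G_j(H_t)\|_\infty$. This gives (3.1). Taking $\tilde G_j=A_r^RG_j^R$ and $r\to\infty$ gives the upper bound. ∎

Let $\gamma_n^{K,r}$ be the greedy policy for the functions $A_r^{P_n}G_j^{P_n}$. It is computed from the model $P_n$ alone.

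**Theorem 3.2.** *For $P_n,P\in\mathcal S$, the following are equivalent.*

*(i) $P_n\to P$ in information. For finite $\mathbb W$: $P_n\to P$ weakly and $h(P_n)\to h(P)$.*

*(ii) $J^*_\infty(\Sigma,P_n)\to J^*_\infty(\Sigma,P)$ for every system that forgets its initial state under $P$.*

*(iii) The same convergence holds for every finite-memory system.*

*If these hold and $\Sigma$ forgets under $P$, then, both for $R_n=P$ and for $R_n=P_n$,*
$$\lim_{K\to\infty}\limsup_{r\to\infty}\limsup_{n\to\infty}\big|J_\infty(\Sigma,R_n,\gamma_n^{K,r})-J^*_\infty(\Sigma,P)\big|=0. \tag{3.2}$$

*Proof.* Assume (i). Lemma 2.3 gives $\overline J_K(P_n)\to\overline J_K(P)$ and $\underline J_K(P_n)\to\underline J_K(P)$. Lemma 3.1 then gives (ii), which contains (iii).

Lemma 2.3 also shows that the coefficients of $A_r^{P_n}G_j^{P_n}$ converge to those of $A_r^PG_j^P$ whenever $E_P\chi_i>0$. The remaining coefficients are bounded, and their weights have mean tending to zero. Hence
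$$E_{R_n}\|G_j^{R_n}-A_r^{P_n}G_j^{P_n}\|_\infty\to E_P\|G_j^P-A_r^PG_j^P\|_\infty .$$
The limit tends to zero as $r\to\infty$, so (3.1) and (ii) give (3.2).

Assume (iii). Uncontrolled systems whose state is the last $k$ noise values show that $P_n\to P$ weakly. Next take $\mathbb U=\mathcal P(\mathbb W)$ and $X_{t+1}=(U_t,W_{t+1})$, with cost $\|\delta_w-\mu\|^2$ in state $(\mu,w)$. By (2.1), the optimal cost of this system under any law $R$ is $e(R)$. Thus (i) holds. ∎

## 4. Supporting Results: Comparing Models over Unit-Gain Systems

We use the following minimax theorem [7]. If $\mathcal K$ is compact and convex, $\mathcal Y$ is convex, and $f$ is affine in each variable and continuous on $\mathcal K$, then $\min_{\mathcal K}\sup_{\mathcal Y}f=\sup_{\mathcal Y}\min_{\mathcal K}f$.

We also use a simple transfer of policies. Suppose that the controller can causally generate $V\sim Q$ from $W\sim P$. Given $\Sigma\in\mathcal G$ and a policy $\gamma$, it can run $\gamma$ on a simulated copy of $\Sigma$ driven by $V$ and apply the resulting actions. By (1.1), this policy $\hat\gamma$ satisfies
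$$|J_N(\Sigma,P,\hat\gamma)-J_N(\Sigma,Q,\gamma)|\le\frac1N\sum_{t=1}^NE\,d(W_t,V_t). \tag{4.1}$$

### 4.1. The worst-case change of the optimal cost

The next identity is an average-cost analogue of Le Cam's randomization criterion [12].

**Theorem 4.1.** *For all $P,Q\in\mathcal S$,*
$$\vec d(P,Q)=\sup_\Sigma\big[J^*_\infty(\Sigma,P)-J^*_\infty(\Sigma,Q)\big],$$
*where $\Sigma$ ranges over the unit-gain systems that forget under $P$. Finite-memory unit-gain systems give the same supremum.*

*Proof.* A controller that observes $H_t$ can implement an optimal stationary causal coupling. By (4.1) and Lemma 3.1,
$$\underline J_K(P)\le J_\infty^*(\Sigma,Q)+\vec d(P,Q).$$
If $\Sigma$ forgets under $P$, the left side tends to $J^*_\infty(\Sigma,P)$.

For the reverse inequality, let $\mathcal C$ be the compact convex set of stationary causal couplings with first marginal $P$. The minimax theorem gives
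$$\vec d(P,Q)=\sup_g\min_{\mathcal C}E\big[d(W_0,V_0)+g(V_{\le0})\big],$$
where $g$ ranges over the local functions with $Q$-mean zero.

For such a $g$ with window $k$, let $\Sigma_g$ have actions in $\mathbb W$, state $(W_t,U_{[t-k+1,t-1]})$, and cost
$$d(W_t,U_t)+g(U_{[t-k+1,t]}).$$
This system has finite memory and unit gain. Under $Q$, the policy $U_t=W_t$ has average cost zero.

Under $P$, take any policy, and put $V_t=U_t$ for $t\ge0$ and $V_t$ constant for $t<0$. Every limit point of the averages of the first $N$ shifts of the law of $(W,V)$ lies in $\mathcal C$. Hence $J_\infty^*(\Sigma_g,P)$ is at least the inner minimum above. ∎

### 4.2. Coupling block by block

**Lemma 4.2.** *Let $P,Q,S\in\mathcal S$, $m\ge1$, $0\le t\le\infty$ and $W\sim P$. From $(W_s)_{s>-t}$ and an independent seed, one can causally generate $V\sim Q$ such that, for all $k\ge0$,*
$$\frac1m\sum_{s=km+1}^{km+m}E\,d(W_s,V_s)\le\kappa_m^{t+km}(P,S)+\kappa_m(S,Q). \tag{4.2}$$
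*Moreover, for every $M$,*
$$\kappa_M^t(P,Q)\le\sup_{s\ge t}\kappa_m^s(P,Q)+\kappa_m(Q,Q)+\frac mM, \tag{4.3}$$
*and*
$$\limsup_N\sup_{\Sigma\in\mathcal G}\big[J_N^*(\Sigma,P)-J_N^*(\Sigma,Q)\big]\le\kappa_m(P,P)+\kappa_m(P,Q). \tag{4.4}$$
*The right side of (4.4) also bounds $\sup_{\mathcal G}[J_\infty^*(\Sigma,P)-J_\infty^*(\Sigma,Q)]$.*

*Proof.* Draw $V_{\le0}\sim Q$ independently of $W$. At time $km$, use fresh randomness to apply an optimal causal coupling of $P^{t+km}_{H_{km}}$ and $Q_{V_{\le km}}$ to the next $m$ symbols.

Given everything observed or generated so far, the next input block has the first of these laws. The next output block therefore has the second, and so $V\sim Q$. The expected distortion of the block is $E\,D_m(P^{t+km}_{H_{km}},Q_{V_{\le km}})$. Apply the triangle inequality through $S_b$, with $b\sim S$ independent, to obtain (4.2).

Conditionally on the observed part of $H$ and on $V_{\le0}$, the construction is a causal coupling of $P_H^t$ and $Q_{V_{\le0}}$. Taking $S=Q$ gives (4.3).

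For the remaining claims, take $t=0$ and $S=P$. Then use (4.1) and the convergence $\kappa_m^{km}(P,P)\to\kappa_m(P,P)$ from Lemma 2.5. ∎

In particular,
$$\limsup_M\kappa_M(Q,Q)\le2\kappa_m(Q,Q). \tag{4.5}$$
Thus $\kappa_m(Q,Q)\to0$ whenever $Q$ is causally mixing.

### 4.3. A design that does not use the true law

The transfer (4.1) depends on $P$. We remove this dependence by a minimax argument over sets of laws, which are convex because $e$ is concave.

Fix a metric $\mathsf d$ for weak convergence on $\mathcal S$ with convex balls. Let $\mathcal N_1,\mathcal N_2,\dots$ enumerate the nonempty sets
$$\{R\in\mathcal S:\ \mathsf d(R,S)\le r,\ e(R)\ge q\},$$
where $S$ runs through a countable weakly dense set and $r>0$ and $q$ are rational. These sets are convex and weakly compact.

Given a model $Q$ and a horizon $N$, put $M=\lceil N^{1/4}\rceil$ and
$$\delta_{j,N}=\sup\{\kappa_M^t(R,Q):R\in\mathcal N_j,\ t\ge M\}.$$
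Let $\Gamma_Q(\Sigma,N)$ be a policy that comes within $1/N$ of minimizing
$$\max_{j\le N}\ \sup_{R\in\mathcal N_j}\big[J_N(\Sigma,R,\gamma)-\delta_{j,N}\big]. \tag{4.6}$$

**Theorem 4.3.** *For all $P,Q\in\mathcal S$ and all $m$,*
$$L(\Gamma_Q,P)\le\kappa_m(P,Q)+\kappa_m(Q,P)+4\kappa_m(Q,Q).$$

*Proof. Step 1: minimax.* Fix $\Sigma\in\mathcal G$ and $N$. Call a policy regular if its expected cost given $W_{[1,N]}=w$ is continuous in $w$. Mixtures of regular policies are regular.

Regular policies approach $J_N^*(\Sigma,R)$ for every $R$. Indeed, by fixing the seed and using uniform continuity, we can take a nearly optimal policy with finitely valued actions $U_t=\gamma_t(W_{[1,t]})$. Approximate the indicator vector of each $\gamma_t$ in $L^1(R)$ by a continuous probability vector on $\mathbb W^t$, and sample the actions independently from these vectors.

Let $\mathcal K$ be the convex hull of $\bigcup_{j\le N}\mathcal N_j\times\{\delta_{j,N}\}$. It is compact. By the minimax theorem, the infimum of (4.6) is at most
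$$\max_{(\bar R,\bar\delta)\in\mathcal K}\big[J_N^*(\Sigma,\bar R)-\bar\delta\big]. \tag{4.7}$$

*Step 2: the hidden index costs little.* Write $\bar R=\sum_jp_jR_j$ and $\bar\delta=\sum_jp_j\delta_{j,N}$, with $R_j\in\mathcal N_j$. Draw $\theta\sim p$ and then $W\sim R_\theta$. Put
$$\epsilon_s=E\sup_A\big|\pi^s_{R_\theta}(H)(A)-\pi^s_{\bar R}(H)(A)\big|.$$
Pinsker's inequality and the chain rule give the standard mixture estimate [14]
$$2\sum_{s\ge0}\epsilon_s^2\le\sum_{s\ge0}I(\theta;W_{s+1}\mid W_{[1,s]})\le\log N.$$

Couple $\bar R^t_H$ and $(R_\theta)^t_H$ by successive maximal couplings of their one-step laws. This coupling is causal. The mean probability of any disagreement in $M$ steps is at most $\sum_{s=t}^{t+M-1}\epsilon_s$. By the triangle inequality, for $t\ge M$,
$$\kappa_M^t(\bar R,Q)\le\bar\delta+\sum_{s=t}^{t+M-1}\epsilon_s .$$

Apply (4.2) with input law $\bar R$, $t=0$, $S=Q$ and block length $M$. The first block and the incomplete last block contribute distortion at most $2M$. By (4.1) and the Cauchy–Schwarz inequality,
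$$J_N^*(\Sigma,\bar R)-\bar\delta\le J_N^*(\Sigma,Q)+\kappa_M(Q,Q)+\frac{2M}N+M\sqrt{\frac{\log N}{2N}}.$$
Together with (4.7), this shows that whenever $P\in\mathcal N_j$ and $N\ge j$,
$$J_N(\Sigma,P,\Gamma_Q(\Sigma,N))\le J_N^*(\Sigma,Q)+\delta_{j,N}+\kappa_M(Q,Q)+o(1), \tag{4.8}$$
where the error term does not depend on $\Sigma$.

*Step 3: choosing $j$.* There are sets $\mathcal N_{j_k}\ni P$ with $r\le1/k$ and $q\ge e(P)-1/k$. Every sequence $R_k\in\mathcal N_{j_k}$ converges to $P$ in information. Lemma 2.5 therefore gives
$$\sup\{\kappa_m^s(R,Q):R\in\mathcal N_{j_k},\ s\ge k\}\to\kappa_m(P,Q).$$
By (4.3),
$$\inf_k\limsup_N\delta_{j_k,N}\le\kappa_m(P,Q)+\kappa_m(Q,Q).$$
Insert this and (4.5) into (4.8). Finally, (4.4) with $P$ and $Q$ exchanged bounds $J_N^*(\Sigma,Q)-J_N^*(\Sigma,P)$ by $\kappa_m(Q,Q)+\kappa_m(Q,P)+o(1)$, uniformly in $\Sigma$. ∎

### 4.4. A lower bound for every design

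**Theorem 4.4.** *For every design $\Gamma$ and all $P,Q\in\mathcal S$,*
$$\sqrt{L(\Gamma,P)}+\sqrt{L(\Gamma,Q)}\ge\sqrt{\Lambda(P,Q)}.$$

*Proof.* Let $0<s<\lambda<\Lambda(P,Q)$. Apply Theorem 4.1 in both directions, and add a constant to one of the two costs. This yields finite-memory unit-gain systems $\Sigma_1,\Sigma_2$ with
$$J_\infty^*(\Sigma_2,Q)-J_\infty^*(\Sigma_1,Q)=s,\qquad J_\infty^*(\Sigma_1,P)-J_\infty^*(\Sigma_2,P)\ge\lambda-s.$$
By Lemma 3.1, these four optimal costs are the limits of their finite-horizon counterparts.

Let $\Sigma$ be the system in which $U_0$ irrevocably selects $\Sigma_1$ or $\Sigma_2$. It has unit gain. The probability $p_N$ that $\Gamma(\Sigma,N)$ selects $\Sigma_1$ does not depend on the noise law. If $p$ is a limit point of $p_N$, then
$$L(\Gamma,Q)\ge(1-p)s,\qquad L(\Gamma,P)\ge p(\lambda-s).$$
Hence $L(\Gamma,Q)/s+L(\Gamma,P)/(\lambda-s)\ge1$. Minimize over $s$ and let $\lambda\uparrow\Lambda(P,Q)$. ∎

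## 5. Robustness to Incorrect Noise Models, Uniformly over Systems

### 5.1. A necessary and sufficient condition

For $\nu\in\mathcal P(\mathbb W^m)$, let $B(\nu)\in\mathcal S$ be the law obtained by concatenating independent $\nu$-blocks and shifting by an independent uniform phase modulo $m$. Conditioning on the phase gives
$$e(B(\nu))\ge\frac1m\sum_{t=1}^mE_\nu\big\|\delta_{W_t}-\nu(W_t\in\cdot\,|W_{[1,t-1]})\big\|^2. \tag{5.1}$$
For finite $\mathbb W$ it also gives $h(B(\nu))\ge\mathrm{Ent}(\nu)/m$, where $\mathrm{Ent}$ is Shannon entropy. Below, "mixing" without qualification has its usual meaning in ergodic theory.

**Lemma 5.1.** *If $Q$ is mixing, then $\frac1m\int D_m(\nu,Q_b)\,Q(db)\le\vec d(B(\nu),Q)$.*

*Proof.* Take an optimal stationary causal coupling of $W\sim B(\nu)$ and $V\sim Q$. Adjoin the phase of $W$, conditionally independently of $V$ given $W$. Condition on the event that a block starts at time $1$.

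The conditional law of $V$ is invariant under the $m$-fold shift and is bounded by $mQ$. Since $Q$ is mixing, this law equals $Q$. By stationarity of the extended coupling, the conditional expected distortion on $[1,m]$ is $m\,\vec d(B(\nu),Q)$.

The kernel from $W$ to $V$ is unchanged by the conditioning, so it remains causal. Consequently $W_{[1,m]}\sim\nu$ is independent of $(W_{\le0},V_{\le0})$. Given these two pasts $(a,b)$, we have a causal coupling of $\nu$ with some law $\nu_{ab}$. Averaging $\nu_{ab}$ given $b$ yields $Q_b$. Convexity of $D_m$ finishes the proof. ∎

**Theorem 5.2.** *For $P\in\mathcal S$, the following are equivalent.*

*(i) $P$ is causally mixing.*

*(ii) Whenever $P_n\to P$ in information, $\sup_{\Sigma\in\mathcal G}|J^*_\infty(\Sigma,P_n)-J^*_\infty(\Sigma,P)|\to0$.*

*(iii) Whenever $P_n\to P$ in information, there are designs $\Gamma_n$ with $L(\Gamma_n,P_n)\to0$ and $L(\Gamma_n,P)\to0$.*

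*(iv) Whenever $P_n\to P$ in information, $\vec d(P_n,P)\to0$.*

*If these hold, then $P$ is mixing, and one can take $\Gamma_n=\Gamma_{P_n}$ in (iii).*

*Proof.* Let $P_n\to P$ in information. By Lemmas 2.5 and 4.2, the upper limit in (ii) is at most $2\kappa_m(P,P)$. By Lemma 2.5 and Theorem 4.3, the upper limits of $L(\Gamma_{P_n},P_n)$ and $L(\Gamma_{P_n},P)$ are at most $6\kappa_m(P,P)$. Thus (i) implies (ii) and (iii).

Theorem 4.1 shows that (ii) implies (iv), and Theorem 4.4 shows that (iii) implies (iv). Assume (iv).

*Step 1: $P$ is mixing.* Mark each integer independently with probability $\epsilon$. At each mark, start reading a new independent copy of $W$. The resulting stationary law $P^{(\epsilon)}$ is a factor of an i.i.d. sequence, so it is mixing. It converges weakly to $P$ as $\epsilon\to0$.

Revealing the marks, the other copies, and the entire past of the current copy can only improve prediction, and it leaves an error of $e(P)$. Hence $e(P^{(\epsilon)})\ge e(P)$, and (iv) gives $\vec d(P^{(\epsilon)},P)\to0$.

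Correlations of two Lipschitz local functions under $P^{(\epsilon)}$ and under $P$ differ by $O(\vec d(P^{(\epsilon)},P))$, uniformly in the lag. Therefore $P$ is mixing.

*Step 2: $P$ is causally mixing.* Let $\nu_a^m$ be the law of the first $m$ symbols under $P_a$. By the ergodic theorem and conditional bounded convergence, every bounded Borel $f$ satisfies
$$\frac1m\sum_{t=1}^mE[f(H_t)\mid H=a]\to E_Pf\quad\text{for }P\text{-almost every }a.$$
Apply this to a countable dense family of local functions, and to $f(H_t)=\|\delta_{W_t}-\pi_P(H_{t-1})\|^2$. With (5.1), it follows that $B(\nu_a^m)\to P$ in information for almost every $a$.

By (iv) and Lemma 5.1, $\frac1m\int D_m(P_a,P_b)P(db)\to0$ for almost every $a$. Integrating over $a$ gives (i). ∎

### 5.2. The exact mismatch loss

**Lemma 5.3.** *(a) For all $P,Q\in\mathcal S$, $\ \kappa_m(P,Q)\le\kappa_m(P,P)+\vec d(P,Q)$.*

*(b) If $\mathbb W$ is finite and $Q$ is causally mixing, then $\liminf_m\kappa_m(P,Q)\le\vec d(P,Q)$ for every $P\in\mathcal S$.*

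*Proof.* Let $(W,V)$ attain $\vec d(P,Q)$.

(a) Given the pasts $(W_{\le0},V_{\le0})=(a,b)$, the next $m$ symbols form a causal coupling of $P_a$ with a law $\nu_{ab}$. We have $E[\nu_{ab}\mid b]=Q_b$ and $E\,D_m(P_a,\nu_{ab})\le m\,\vec d(P,Q)$. For an independent $a'\sim P$, convexity and the triangle inequality give
$$E\,D_m(P_{a'},Q_b)\le E\,D_m(P_{a'},P_a)+E\,D_m(P_a,\nu_{ab}).$$

(b) Let $\nu_a^m$ now be the law of $V_{[1,m]}$ given $W_{\le0}=a$. Then $E\,D_m(P_a,\nu_a^m)\le m\,\vec d(P,Q)$.

The law $Q$ is mixing by Theorem 5.2. The ergodic theorem therefore gives $B(\nu_a^m)\to Q$ weakly for almost every $a$. By upper semicontinuity of $h$,
$$\limsup_m\mathrm{Ent}(\nu_a^m)/m\le h(Q)\quad\text{almost surely}.$$
In the other direction, the pair $Z=(W,V)$ is a finite-valued stationary process, so
$$I(V_{[1,m]};W_{\le0})\le I(Z_{[1,m]};Z_{\le0})=\mathrm{Ent}(Z_{[1,m]})-m\,h(Z)=o(m).$$
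Thus $E\,\mathrm{Ent}(\nu_a^m)/m\ge h(Q)-o(1)$. Together, the two bounds give $\mathrm{Ent}(\nu_a^m)/m\to h(Q)$ in $L^1$, and hence almost surely along a subsequence.

Along this subsequence, $B(\nu_a^m)\to Q$ in information. Theorem 5.2(iv) and Lemma 5.1 give $\frac1m\int D_m(\nu_a^m,Q_b)Q(db)\to0$. Integrate over $a$ and use the triangle inequality. ∎

We now state the main result.

**Theorem 5.4.** *Let $Q$ be causally mixing. Let $P\in\mathcal S$, and assume that $\mathbb W$ is finite or that $P$ is causally mixing. Then $L(\Gamma_Q,Q)=0$ and*
$$L(\Gamma_Q,P)=\min\{L(\Gamma,P):L(\Gamma,Q)=0\}=\vec d(P,Q)+\vec d(Q,P).$$

*Proof.* By (4.5), $\kappa_m(Q,Q)\to0$, and the same holds for $P$ if it is causally mixing. In either case, Lemma 5.3 gives
$$\liminf_m\big[\kappa_m(P,Q)+\kappa_m(Q,P)\big]\le\Lambda(P,Q). \tag{5.2}$$
Theorem 4.3 then gives $L(\Gamma_Q,P)\le\Lambda(P,Q)$. Taking $P=Q$ gives $L(\Gamma_Q,Q)=0$. By Theorem 4.4, every design with zero loss under $Q$ has loss at least $\Lambda(P,Q)$ under $P$. ∎

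**Remark.** For i.i.d. laws, the product of optimal one-step couplings is causal and optimal. The loss is then exactly twice the Kantorovich distance between the marginals. For a finite alphabet, the theorem gives the exact worst-case cost of relying on an irreducible aperiodic Markov model when the true noise is an arbitrary stationary process, ergodic or not.

## 6. Application to Learning the Noise Law from Data

Choose Borel quantizers $q_n:\mathbb W\to\mathbb W_n\subset\mathbb W$ and orders $k_n\to\infty$ such that
$$\sup_wd(w,q_n(w))\to0,\qquad k_n+|\mathbb W_n|^{k_n}=o(n).$$
Read $q_n(W_1),\dots,q_n(W_n)$ cyclically. Let $\hat P_n$ be the stationary Markov law of order $k_n$ with the observed frequencies of blocks of length $k_n+1$. Policies computed from $\hat P_n$ are evaluated on a fresh run of the noise.

**Theorem 6.1.** *Let $P$ be ergodic.*

*(a) Almost surely, $\hat P_n\to P$ in information. On this one event, the conclusions of Theorem 3.2 hold for every system that forgets under $P$.*

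*(b) If $P$ is causally mixing, then almost surely*
$$\sup_{\Sigma\in\mathcal G}|J^*_\infty(\Sigma,\hat P_n)-J^*_\infty(\Sigma,P)|\to0\qquad\text{and}\qquad L(\Gamma_{\hat P_n},P)\to0.$$

*(c) If $\mathbb W$ is finite and either convergence in (b) holds for even one sample path, then $P$ is causally mixing.*

*Proof.* (a) Weak convergence follows from the ergodic theorem. It remains to bound the prediction error from below.

Let $C_t$ be the quantized block of the $k_n$ symbols before time $t$. Let $\hat g$ be the transition kernel of $\hat P_n$, defined arbitrarily on unseen blocks. Put $\Xi_t=\delta_{W_t}-\pi_P(H_{t-1})$. Quantization and the cyclic reading contribute $o(1)$, so
$$e(\hat P_n)=\frac1n\sum_{t=1}^n\|\delta_{W_t}-\hat g(C_t)\|^2+o(1)
\ge\frac1n\sum_{t=1}^n\Big[\|\Xi_t\|^2+2\langle\Xi_t,\pi_P(H_{t-1})\rangle-2\langle\Xi_t,\hat g(C_t)\rangle\Big]+o(1).$$
By the ergodic theorem, the first two averages tend to $e(P)$ and $0$. The third is bounded in absolute value by
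$$2\sum_i2^{-i}\max_\sigma\frac1n\sum_{t=1}^n\sigma(C_t)\,\Xi_t(\varphi_i),$$
where $\sigma$ ranges over the maps $\mathbb W_n^{k_n}\to\{-1,1\}$.

There are $2^{o(n)}$ such maps. For each of them, the sum over $t$ is a martingale with increments bounded by one. By Azuma's inequality, the maximum exceeds $\epsilon$ with probability at most $2^{o(n)}e^{-n\epsilon^2/2}$. The Borel–Cantelli lemma and dominated convergence in $i$ give $\liminf e(\hat P_n)\ge e(P)$ almost surely.

(b) This follows from (a) and Theorem 5.2.

(c) The chain of observed blocks is irreducible, and its period divides $n$. The period is also at most $|\mathbb W_n|^{k_n}$, which is eventually less than $n$. For large prime $n$, the chain is therefore aperiodic, and $\hat P_n$ is causally mixing by Proposition 2.6(b).

For these $n$, the triangle inequality and (5.2) give $\inf_m\kappa_m(P,P)\le\Lambda(P,\hat P_n)$. By Theorem 4.1 or Theorem 5.4, either convergence in (b) forces the right side to zero along the primes. ∎

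## 7. Conclusion

For observed stationary noise on compact spaces, convergence of the prediction error is exactly what weak convergence lacks for continuity over systems that forget. Causal mixing is exactly what makes robustness uniform over unit-gain systems. Under the hypotheses of Theorem 5.4, the unavoidable mismatch loss is the sum of the two causal transport distances.

The design $\Gamma_Q$ is told the horizon and is defined by a minimax problem. We make no claim about its computational cost, or about arbitrary optimal policies of the model. Unobserved noise, noise affected by the control, and noncompact spaces are not treated.

## Appendix A. Proof of Proposition 2.6

(a) Drive $W$ and $V$ by independent copies of $\zeta_{\le0}$ and by the same $\zeta_1,\zeta_2,\dots$. By the hypothesis on conditional laws, given both driving pasts, this is a causal coupling of $P_{W_{\le0}}$ and $P_{V_{\le0}}$. The function $\psi$ can be approximated in probability by functions of finitely many coordinates, so $E\,d(W_t,V_t)\to0$. Hence $\kappa_m(P,P)\to0$.

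(b) Write $|\mu-\nu|=\sup_A|\mu(A)-\nu(A)|$, and let $\delta(a,b)=\limsup_mD_m(P_a,P_b)/m$.

*Step 1: $\delta$ is constant.* Let $H_t,H_t'$ be the histories of two independent copies of $W$. By (2.4) with the product coupling and Fatou's lemma, $\delta(H_t,H'_t)$ is a bounded submartingale. It converges and is stationary, so it does not depend on $t$. Since $P$ is mixing, $P\times P$ is ergodic. Thus $\delta$ equals a constant $\delta^*$ almost surely.

*Step 2: if $|\mu-\nu|\le\eta$ on $\mathbb W^{\mathbb N}$, then $D_m(\mu,\nu)\le2m\sqrt\eta$.* For a finite word $v$ with $\mu(v)>0$, let $\ell(v)$ be the minimum of $\nu(v')/\mu(v')$ over the prefixes $v'$ of $v$, including the empty word and $v$ itself. Put $\ell(v)=0$ if $\mu(v)=0$, and let
$$r(v)=\nu(v)-\mu(v)\ell(v)\ge0.$$
Let $W\sim\mu$, let $\Theta$ be independent and uniform on $[0,1]$, and let $\tau$ be the first $t$ with $\ell(W_{[1,t]})<\Theta$. Put $V_t=W_t$ for $t<\tau$. For $t\ge\tau$, choose $V_t=i$ with probability proportional to $r(V_{[1,t-1]}i)$. This rule is causal.

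Suppose that $V_{[1,t-1]}$ has the correct law. Then
$$\Pr(V_{[1,t-1]}=v,\ \tau\le t)=\nu(v)-\sum_i\mu(vi)\ell(vi)=\sum_ir(vi).$$
Hence $\Pr(V_{[1,t]}=vi)=\mu(vi)\ell(vi)+r(vi)=\nu(vi)$. By induction, $V\sim\nu$.

Let $A$ be the event that $\ell$ ever falls below $1-\sqrt\eta$ along a word of positive $\mu$-probability. Decomposing at the first such time gives $\nu(A)\le(1-\sqrt\eta)\mu(A)$, so $\mu(A)\le\sqrt\eta$. Therefore $\Pr(\tau<\infty)\le2\sqrt\eta$.

*Step 3: for each $\eta>0$, the pairs with $|P_a-P_b|\le\eta$ have positive $P\times P$ measure.* By $\beta$-mixing, there are a $k$ and a set of pairs $(a,b)$ of positive measure for which the laws of $(W_s)_{s>k}$ under $P_a$ and $P_b$ are not mutually singular. These laws are finite mixtures. So there are words $s,s'$ of length $k$, with $P_a(s)P_b(s')>0$, for which $\mu=P_{as}$ and $\nu=P_{bs'}$ are not mutually singular.

We now use the merging argument of [2]. Let $\lambda=(\mu+\nu)/2$, $p=d\mu/d\lambda$ and $p_t=E_\lambda[p\mid W_{[1,t]}]$. Then
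$$\big|\mu(\cdot|W_{[1,t]})-\lambda(\cdot|W_{[1,t]})\big|\le E_\lambda\big[|p-p_t|\,\big|\,W_{[1,t]}\big]/p_t,$$
which tends to zero in $\lambda$-probability on $\{p>0\}$. The same holds for $\nu$. Both densities are positive on a set of positive $\lambda$-measure. Hence some word $v$ with $\mu(v)\nu(v)>0$ satisfies $|P_{asv}-P_{bs'v}|\le\eta$.

Thus the stationary process $(H_t,H_t')$ visits the set of $\eta$-close pairs with positive probability, so that set has positive measure.

The three steps give $\delta^*\le2\sqrt\eta$ for every $\eta>0$. Fatou's lemma then gives $\kappa_m(P,P)\to0$. ∎

## Appendix B. Uniform Ergodicity Does Not Imply Causal Mixing

The following example stacks infinitely many copies of a finite-field construction that goes back to Tsirelson; see [4].

Let $\mathbb F_j$ be the field with $n_j$ elements, where $n_1=4$ and $n_{j+1}=n_j^2$. Fix a bijection $M_j$ from $\mathbb F_{j+1}^8$ onto the $4\times4$ matrices over $\mathbb F_j$. Let $\mathbb W$ consist of the sequences $w=(z_j,y_j)_{j\ge1}$ with $z_j\in\mathbb F_j^8$ and $y_j\in\mathbb F_j^4$. Put $d(w,w')=2^{1-j}$, where $j$ is the first level at which $w$ and $w'$ differ.

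From state $w$, draw all new coordinates independently. The new $y_j$ is uniform, and the new $z_j$ is uniform on
$$E_j(w)=\{(x,\,M_j(z_{j+1})x+y_j):x\in\mathbb F_j^4\}.$$
This kernel is weakly continuous. From any state, the law after two steps is uniform on $\mathbb W$. Let $P$ be the law of the stationary chain.

Let $P_k$ be the same chain, except that the new $z_k$ is uniform on $\mathbb F_k^8$. It also reaches the uniform law in two steps. Its kernel is uniformly within Kantorovich distance $2^{1-k}$ of the kernel of $P$. By Lemma 2.2, $P_k\to P$ in information.

Consider a stationary causal coupling of $W\sim P_k$ and $V\sim P$. Let $p_j$ be the probability that $W_0$ and $V_0$ have the same coordinate $z_j$. For $j<k$, given both pasts, the coordinate $z_j$ of $W_1$ is uniform on $E_j(W_0)$, while that of $V_1$ lies in $E_j(V_0)$.

If $W_0$ and $V_0$ differ in $z_{j+1}$, the two matrices differ, so these two sets share at most a fraction $1/n_j$ of their points. Hence $p_j\le p_{j+1}+1/n_j$ for $j<k$. Likewise $p_k\le n_k^{-4}$. It follows that $p_1\le\sum_j1/n_j<\frac13$, and so
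$$\vec d(P_k,P)\ge\tfrac23\quad\text{for every }k.$$

By Theorem 5.2, $P$ is not causally mixing. By Theorem 4.1, the optimal costs do not converge uniformly over $\mathcal G$, although the noise kernels converge uniformly and all of them mix exactly in two steps.
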